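\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\lVert#1\rVert_{\mathrm{av}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Ot}{\tilde O}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Wt}{\tilde W}

\begin{document}

\title{Upper Bounds Below $\log(1+\snr)$ on the Capacity of the
Discretized Nonlinear Schr\"odinger Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
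\maketitle

\begin{abstract}
We consider the stochastic nonlinear Schr\"odinger (NLS) equation,
discretized to $n$ Fourier modes, under an average power constraint. At
every positive power, the capacity per mode is shown to be smaller than
$\log(1+\snr)$ by an amount that does not vanish as $n\to\infty$. If
$\snr\geq1$ and the nonlinear phase is at least one plus the accumulated
dispersion, the gap is at least an absolute constant. If the nonlinear phase
of signal plus noise is small, the capacity is determined to second order in
that phase, with an error uniform in $n$, the SNR and the dispersion. For
each fixed $n$, the high-power pre-log is at most $1-1/(2n)$.
\end{abstract}

\section{Introduction}

Signal and noise interact through the Kerr effect along an optical fiber.
This interaction lowers the rates of known transmission schemes. It is much
harder to show that it lowers the capacity, since every input distribution
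must then be considered.

Yousefi, Kramer and Kschischang \cite{ykk} discretized the stochastic NLS
equation to $n$ Fourier modes and proved that the capacity per mode satisfies
\begin{equation}
C\leq\log(1+\rho),\qquad \rho=\snr=\mathcal P_0/\sigma^2(z),
\label{eq:old}
\end{equation}
for input power $\mathcal P_0$ and noise power $\sigma^2(z)$ accumulated over
the length $z$. A split-step version appears in \cite{kyk}. In this paper we
improve \eqref{eq:old} for the model of \cite{ykk}, which is recalled in
Section~\ref{sec:model}. The average power is the only constraint on the
input. With bandwidth $\mathcal B$, the dimensionless parameters are
\[
g=2\sigma^2(z)z,\qquad \phi=g\rho=2\mathcal P_0z,\qquad
\beta=(2\pi\mathcal B)^2z .
\]
Thus $g$ and $\phi$ are the nonlinear phases of the noise and the signal, and
$\beta$ is the accumulated dispersion. We allow all $n\geq1$, $\rho>0$, $g>0$
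and $\beta\geq0$.

\begin{theorem}[Gap at Every Power]\label{thm:gap}
There is an absolute constant $c>0$ such that
\[
C\leq\log(1+\rho)-c\,\min\Bigl\{\Bigl(\frac{\rho}{1+\rho}\Bigr)^{10},\
\frac{\phi}{1+\beta}\Bigr\}^{8}.
\]
\end{theorem}

The right side does not depend on $n$, so the gap persists as the signal
period tends to infinity. For weak nonlinearity we find its leading term
exactly. Define
\begin{align}
\cS(x)&=\frac1{n^3}\sum_{l+m=p+k}\cos(\Omega x),\qquad
\Omega=\frac{\beta}{n^2}(l^2+m^2-p^2-k^2),\label{eq:S}\\
\Lambda&=g^2\int_0^1\!\!\int_0^1\Bigl[4\rho^2\bigl(\min(r,r')-rr'\bigr)
+2\rho\bigl(\min(r,r')^2-(rr')^2\bigr)\Bigr]\cS(r-r')\,\der r\,\der r',
\label{eq:Lambda}
\end{align}
where $k,l,m,p$ range over $1,\dots,n$.

\begin{theorem}[Capacity to Second Order]\label{thm:second}
There is an absolute constant $\tau_0>0$ such that, if
$\tau=g(1+\rho)\leq\tau_0$, then
\[
\bigl|C-\log(1+\rho)+\Lambda\bigr|\leq\tau^{11/5}.
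\]
\end{theorem}

\begin{theorem}[Pre-log for Fixed $n$]\label{thm:prelog}
For fixed $n$, $g$ and $\beta$,
$\ \limsup_{\rho\to\infty}C/\log\rho\leq1-1/(2n)$.
\end{theorem}

To our knowledge, \eqref{eq:old} had not been improved for the dispersive
model with continuous evolution in distance. Tighter bounds are known without
dispersion \cite{yk,kramer}; in particular, the case $n=1$ has pre-log $1/2$
\cite{yk}. A much smaller pre-log is obtained in \cite{yousefi} for a
split-step model with a fixed number of segments. That conclusion does not
survive the limit of many segments, for which \cite{sy} gives a lower bound
with pre-log $1/2$. Corrections of second order in the nonlinearity have been
calculated at large SNR by perturbation theory and path integrals
\cite{nm,trt,rcst}. These calculations anticipate the term of order $\phi^2$
in \eqref{eq:Lambda}. Theorem~\ref{thm:second} adds a converse over all
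inputs, the dependence on finite SNR, and an error bound uniform in $n$.

The proofs use several known ideas. Entropy is tracked through a split-step
approximation as in \cite{ykk,kyk}. Synchronizing two solutions by feedback,
and paying for it through Girsanov's theorem, comes from the ergodic theory
of stochastic PDEs \cite{hairer,gmr}. Replacing a drift by sparse random
pulses is a form of Maurey's empirical method \cite{pisier}. Comparison with a
moving Gaussian law follows the relative entropy method of Yau \cite{yau}.

Logarithms are natural, $j=\sqrt{-1}$, and $^*$ and $^\dagger$ denote the
conjugate and the adjoint. We regard $\mathbb C^n$ as $\mathbb R^{2n}$, with
$\ip uv=\Re(u^\dagger v)$; gradients and derivatives $D$ are real. The law
$\CN(w)$ on $\mathbb C^n$ has independent circular Gaussian entries of mean
zero and variance $w$, and $N$ is always a fresh independent $\CN(1)$ vector.
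For a random element $V$ of $\mathbb C^n$ or $L^2[0,n]$, we write
$\av V=(\E\norm V^2/n)^{1/2}$.

\section{Channel Model and Its Discretization}\label{sec:model}

The field $Q(t,z)$ obeys
$j\partial_zQ=\partial_{tt}Q+2|Q|^2Q+\text{noise}$, where the noise is
Gaussian, white in distance and flat over the bandwidth $\mathcal B$.
Following \cite{ykk}, put $\omega_0=2\pi\mathcal B/n$, expand
$Q=\sum_kQ_k(z)e^{j(k\omega_0t+k^2\omega_0^2z)}$, and retain the modes
$1\leq k\leq n$. Let $U_s$ have entries $\sqrt n\,Q_k(sz)/\sigma(z)$. The
channel of \cite{ykk} is then $X=U_0\mapsto U_1$, where
\begin{equation}
\der U_s=b_s(U_s)\,\der s+\der W_s,\qquad
b_s(u)_k=-\frac{jg}{n}\sum_{l+m=p+k}e^{j\Omega s}u_lu_mu_p^*,
\label{eq:sde}
\end{equation}
and $W$ is a Brownian motion with $W_s\sim\CN(s)$, independent of $X$. Its
capacity per mode is
\[
C=\sup\bigl\{I(X;U_1)/n:\ \av X^2\leq\rho\bigr\}.
\]
The sum in \eqref{eq:S} has $(2n^3+n)/3$ terms, and
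$|\Omega|=2\beta|l-k||m-k|/n^2\leq2\beta$.

The waveform of $u\in\mathbb C^n$ at distance $s$ is
\[
(\cE_su)(t)=e_{t,s}^\dagger u=n^{-1/2}\sum_ku_k
e^{j(2\pi kt/n+\beta sk^2/n^2)},\qquad 0\leq t\leq n.
\]
Here $e_{t,s}$ is a unit vector, $\cE_s$ is an isometry into $L^2[0,n]$, and
$\cE_s^\dagger f=\int f(t)e_{t,s}\der t$. In this notation
\begin{equation}
b_s(u)=-jg\,\cE_s^\dagger\psi(\cE_su),\qquad\psi(x)=|x|^2x.
\label{eq:b}
\end{equation}
This field is orthogonal to $u$. It is also Hamiltonian, hence
divergence-free. Both properties persist if $|x|^2$ in $\psi$ is replaced by a
smooth real function of $|x|^2$.

The argument runs as follows. A rate close to \eqref{eq:old} requires a nearly
Gaussian output, and a conditional law that stays close to a mixture of round
Gaussians along the link. A nearly Gaussian signal shears such a law, and this
produces entropy. The main difficulty is that an average power constraint
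allows peaks of height comparable to $\sqrt n$. Such peaks destroy uniform
Lipschitz bounds and act on distant samples through $\cE_s^\dagger$. We show
that their effect can be described with little side information. The standard
facts (F1)--(F4) used below are stated in the Appendix.

\section{Upper Bounds}

\subsection{Decomposition of the Gap}

Fix an input with $\av X^2\leq\rho$. For $\theta\geq0$ define
\begin{align*}
\Delta&=\log(1+\rho)-I(X;U_1)/n,\qquad
\delta(s)=\log\bigl(\pi e(\rho+s)\bigr)-h(U_s)/n,\\
F_s(\theta)&=(s+\theta)\Bigl[h(U_s+\sqrt\theta N\mid X)/n
-\log\bigl(\pi e(s+\theta)\bigr)\Bigr],\qquad G=F_1(0).
\end{align*}
Then $\Delta=\delta(1)+G$. By (F1), $F_s$ is nondecreasing and concave.

\begin{lemma}[Accumulation of Entropy]\label{lem:split}
We have $\av{U_s}^2=\av X^2+s$, and $U_s\sim\CN(\rho+s)$ if $X\sim\CN(\rho)$.
For $\theta>0$, $0<s\leq1$ and $0\leq a<1$,
\begin{align}
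F_s(0)&\geq\int_0^s\frac{F_r(2\theta)-F_r(\theta)}{\theta}\,\der r\geq0,
\label{eq:acc1}\\
\int_a^1F_r(\theta)\,\der r&\leq(1-a+\theta)G.\label{eq:acc2}
\end{align}
\end{lemma}

\begin{proof}
Divide $[0,1]$ into equal steps. At the start of each step, apply the
noiseless flow for the whole step. During the step, add only the Brownian
increments. The noiseless flow preserves norm and volume, so the first two
claims hold for this split process. Given $X=x$, it converges to $U_s$ in
probability as the step size tends to zero, because $b$ is locally Lipschitz.
The second moments agree, by It\^o's formula for \eqref{eq:sde}, so it also
converges in mean square.

Keep $X=x$ and form $F$ for the split process. On the first step $F_s(0)=0$.
The noiseless flow preserves entropy, so $s\mapsto F_s(0)$ has no downward
jumps. Within a step its derivative is
$\partial_\theta F_s(0)\geq0$. Hence
$\int_0^s\partial_\theta F_r(0)\der r\leq F_s(0)\leq G$. By concavity,
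\[
F_r(2\theta)-F_r(\theta)\leq\theta\,\partial_\theta F_r(0),\qquad
F_r(\theta)\leq G+\theta\,\partial_\theta F_r(0).
\]
This gives \eqref{eq:acc1} and \eqref{eq:acc2} for the split process. They
pass to the limit by Fatou's lemma and the continuity statements in (F1).
Finally, average over $x$.
\end{proof}

In particular $\delta(1)\geq0$ and $0\leq G\leq\Delta$. Data processing and
$F_s(0)\geq0$ give $h(U_s)\geq I(X;U_1)+n\log(\pi es)$, so
\begin{equation}
\delta(s)\leq\Delta+\log(1/s).\label{eq:delta}
\end{equation}

\subsection{Inputs with Nearly Maximal Output Entropy}

Let $\tau>0$ be smaller than a suitable absolute constant, and put
\[
\nu=1+\rho,\qquad\kappa=\log(1/\tau),\qquad K=\kappa\sqrt\nu .
\]
We write $x\lesssim y$ if $x\leq c\kappa^cy$ for an absolute constant $c$, and
$x=\Ot(y)$ if $|x|\lesssim y$. For random vectors and waveforms, $\Ot$ refers
to $\av\cdot$. An interval $[s_0,s_1]\subset[0,1]$ is \emph{short} if
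$g\nu(s_1-s_0)\leq\tau$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$
on $[2,\infty)$. Let $\psi_0(x)=\chi(|x|/K)\psi(x)$ and $\psi_1=\psi-\psi_0$,
and split $b=b^0+b^1$ accordingly in \eqref{eq:b}. Then $|D\psi_0|\leq cK^2$
and $|D^2\psi_0|\leq cK$, so $b^0$ has Lipschitz constant
$cgK^2\lesssim g\nu$. Also $|D\psi_1(x)|\leq c_0|x|^2$ for an absolute $c_0$,
and $\psi_1(x)=0$ for $|x|\leq K$.

We need one tail estimate. Suppose $0\leq f\leq f_1+f_2$, where $f_2\geq0$ and
each $f_1(t)$ is a sum of at most three moduli of centered complex Gaussians
of variance at most $\nu$, with any joint law. Since
$f\ind\{f>K/2\}\leq2f_1\ind\{f_1>K/4\}+2f_2$,
\begin{equation}
\av{f\ind\{f>K/2\}}\lesssim\tau^{10}\sqrt\nu+\av{f_2}.\label{eq:tail}
\end{equation}

The next lemma replaces the peak part $b^1$ of the drift by a translation
$T_s$ that is computed from side information $\cO$.

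\begin{lemma}[Tracking of the Peaks]\label{lem:track}
Let $[s_0,s_1]$ be short. Let $\cF$ be a random variable such that
$(\cF,U_{s_0})$ is independent of the noise after $s_0$. Let $A$ be a function
of $\cF$ with $\av{U_{s_0}-A}\leq2\varsigma$, where
$1\leq\varsigma^2\leq\nu$, and put $L_s=U_{s_0}-A+W_s-W_{s_0}$.

There are a point process $\cO$ that does not anticipate the noise, vectors
$\hat U_s,T_s$ determined by $\cF$ and by $\cO$ up to $s$, and a compensated
jump martingale $M$ with $\E[M_s\mid\cF,U,W]=0$, such that
\begin{equation}
U_s=T_s+L_s+\int_{s_0}^sB_r\der r-M_s,\qquad
B_r=b_r^0(U_r)-b_r^0(\hat U_r)=\Ot(g\nu\varsigma).\label{eq:dec}
\end{equation}
With $u_{\max}=\max(|\cE_sU_s|,|\cE_s\hat U_s|)$, the quantities
\begin{align*}
y&=\sup_s\av{U_s-\hat U_s-L_s}/\varsigma,&
\iota&=I(U,W;\cO\mid\cF)/n+\av{M_{s_1}}^2/\varsigma^2,\\
\mu&=\av{\E[L_{s_1}\mid\cF,\cO]}/\varsigma,&
\varpi&=\sup_s\av{u_{\max}\ind\{u_{\max}>K\}}/\sqrt\nu
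\end{align*}
are finite and satisfy
\begin{equation}
y^2\lesssim\tau^2+\mu^2+\tau^{1/2}\varpi^2,\qquad
\iota\lesssim\tau^{1/2}(\tau^2+\mu^2+\varpi^2).\label{eq:track}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\hat U_{s_0}=A$, and let $\hat U$ follow the
noiseless equation between the points of $\cO$. Write $Z=U-\hat U$,
$u=\cE_sU_s$, $\hat u=\cE_s\hat U_{s-}$, $x=|u-\hat u|/\varsigma$, and
\[
\gamma=c_0g\,u_{\max}^2\ind\{u_{\max}>K\},\qquad f_1=\gamma(u-\hat u),\qquad
f_2=-jg\bigl(\psi_1(u)-\psi_1(\hat u)\bigr).
\]
Then $|f_i|\leq\varsigma\gamma x$. A point of $\cO$ has a position $(t,s)$ and
a label $(i,\omega)\in\{1,2\}\times\{\pm1,\pm j\}$. Points are generated from
an independent Poisson measure, with intensities
\[
\lambda_{i\omega}(t,s)=\bigl(\Re(\omega^*f_i)\bigr)_+/\varsigma .
\]
Each point adds the pulse $\varsigma\omega e_{t,s}$ to $\hat U$. Note that
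$\sum_\omega\varsigma\omega\lambda_{i\omega}=f_i$ and
$\sum_{i,\omega}\lambda_{i\omega}\leq3\gamma x$.

Let $P_s$ be the sum of the pulses with $i=1$. The pulses with $i=2$ have
compensator $\int(b^1(U)-b^1(\hat U))\der r$; let $M$ be their compensated
sum. Then
\begin{equation}
R_s:=Z_s-L_s=\int_{s_0}^sB_r\der r-M_s-P_s,\label{eq:R}
\end{equation}
which is the identity in \eqref{eq:dec} with $T=\hat U-P$.

\emph{Energy.} By It\^o's formula, the drift of $\norm Z^2$ is at most
\[
n+2\ip ZB+\varsigma^2\!\int\gamma(3x-2x^2)\der t\leq
n+2\ip ZB+\varsigma^2\!\int\gamma(3-x^2)\der t.
\]
Put $J_i(s)=n^{-1}\E\int_{s_0}^s\!\int\gamma x^i\,\der t\,\der r$ and
$J_i=J_i(s_1)$. We obtain
\begin{equation}
\av{Z_s}^2+\varsigma^2J_2(s)\leq\av{L_s}^2
+\frac2n\int_{s_0}^s\E\ip{Z_r}{B_r}\der r+3\varsigma^2J_0(s).
\label{eq:energy}
\end{equation}
To justify this, first stop after a fixed number of pulses. Since
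$\int\gamma\,\der t\leq cg(\norm U^2+\norm Z^2)$, Gronwall's inequality gives
$\av{Z_s}\leq c\varsigma$ and $J_0,J_2\leq c$, uniformly in the stopping rule.
The expected number of pulses is therefore finite, and the stopping can be
removed. The bound on $B$ and the finiteness of the second moments follow.
Since $M$ remains a martingale when $(\cF,U,W)$ is given, its conditional mean
is zero.

\emph{Information.} Apply (F3) with the reference intensity
$\hat\lambda=\tau^2g(|\hat u|^2+\varsigma^2)$ for each label. It depends only
on $\cF$ and the past points, and $\E\iint\hat\lambda\leq cn\tau^3$. Since
$u_{\max}^2\leq(|\hat u|^2+\varsigma^2)(1+x^2)$, we have
$\lambda_{i\omega}/\hat\lambda\leq c_0\tau^{-2}x(1+x^2)$. The logarithm of the
right side is at most $c\kappa+3\tau^{1/2}x$, and
$x(c\kappa+3\tau^{1/2}x)\lesssim\tau^{1/2}x^2+\tau^{-1/2}$. Also
$\av{M_{s_1}}^2\leq3\varsigma^2J_1$. Thus
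\begin{equation}
\iota\lesssim\tau^{1/2}J_2+\tau^{-1/2}J_0+\tau^3,\qquad
J_0\leq c_0\tau\varpi^2.\label{eq:info}
\end{equation}

\emph{Conclusion.} The process $L$ is a martingale orthogonal to $M$. Hence
\eqref{eq:R} gives
\[
\E\ip{L_s}{R_s}=\int_{s_0}^s\E\ip{L_r}{B_r}\der r-\E\ip{L_{s_1}}{P_s}.
\]
Substituting $Z=L+R$ in \eqref{eq:energy} yields
\[
\av{R_s}^2+\varsigma^2J_2(s)\leq\frac2n\int_{s_0}^s\E\ip{R_r}{B_r}\der r
+3\varsigma^2J_0+\frac2n\E\ip{L_{s_1}}{P_s}.
\]
Here $P_s$ is a function of $\cO$, and
$\av{P_s}\lesssim\varsigma(y+\tau+\sqrt\iota)$ by \eqref{eq:R}. So
$y^2+J_2\lesssim\tau y+J_0+\mu(y+\tau+\sqrt\iota)$, which implies
$y^2+J_2\lesssim\tau^2+\mu^2+J_0+\iota$. Insert \eqref{eq:info} and absorb the
term $\tau^{1/2}J_2$ on the left. This gives
$y^2+J_2\lesssim\tau^2+\mu^2+\tau^{1/2}\varpi^2$, and \eqref{eq:track} follows.
\end{proof}

\begin{lemma}[Slow Evolution of the Signal]\label{lem:slow}
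Let $[s_0,s_1]$ be short and $\delta(s_1)\leq3\tau^2$. There is a vector
$\Gamma\sim\CN(\rho+s_1)$ such that, for $s\in[s_0,s_1]$,
\[
U_{s_1}=\Gamma+\Ot(\tau\sqrt\nu),\qquad
U_s=U_{s_0}+W_s-W_{s_0}+\Ot(\tau\sqrt\nu).
\]
\end{lemma}

\begin{proof}
The relative entropy of $U_{s_1}$ from $\CN(\rho+s_1)$ is at most
$n\delta(s_1)$, so (F2) provides $\Gamma$. Apply Lemma~\ref{lem:track} with
constant $\cF$, $A=0$ and $\varsigma^2=\nu$. Put
$x=\sup_s\av{U_s-L_s}/\sqrt\nu$ and $\epsilon=\tau+x+y+\mu$. We show that
$\epsilon\lesssim\tau$.

We have $\hat U_s=\Ot(\epsilon\sqrt\nu)$ and
$U_s=\Gamma-(W_{s_1}-W_s)+\Ot(\epsilon\sqrt\nu)$. By \eqref{eq:tail},
$\varpi\lesssim\epsilon$, and then $\iota\lesssim\tau^{1/2}\epsilon^2$. Since
$\ip L{b^0(L)}=0$ and $b^0(0)=0$,
\begin{equation}
\int_{s_0}^{s_1}\bigl|\E\ip{L_r}{B_r}\bigr|\der r
=\int_{s_0}^{s_1}\bigl|\E\ip{L_r}{b^0_r(U_r)-b^0_r(L_r)-b^0_r(\hat U_r)}\bigr|
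\der r\lesssim n\nu\tau\epsilon.\label{eq:LB}
\end{equation}
Let $V=U_{s_1}-T_{s_1}$. By \eqref{eq:dec} and \eqref{eq:LB},
$\av V^2\leq\rho+s_1+\Ot(\nu\tau\epsilon+\nu\iota)$. On the other hand,
$h(V|\cO)=h(U_{s_1}|\cO)\geq h(U_{s_1})-n\iota$. The maximum entropy theorem
therefore gives
\[
\av{V-\E[V|\cO]}^2\geq(\rho+s_1)(1-3\tau^2-\iota).
\]
Subtracting, $\av{\E[V|\cO]}^2\lesssim\nu(\tau\epsilon+\iota)$. As
$L_{s_1}=V+\Ot(\sqrt\nu(\tau+\sqrt\iota))$, we get
$\mu^2\lesssim\tau\epsilon+\iota$.

Next, $\av{U_s}=\av{L_s}$ by Lemma~\ref{lem:split}. Hence
\[
\E\norm{U_s-L_s}^2=-2\E\ip{L_s}{U_s-L_s}
=-2\int_{s_0}^s\E\ip{L_r}{B_r}\der r-2\E\ip{L_{s_1}}{T_s}.
\]
Thus $x^2\lesssim\tau\epsilon+\mu(x+\tau+\sqrt\iota)$, and so
$x^2\lesssim\tau\epsilon+\mu^2+\iota$. Together with \eqref{eq:track}, these
bounds give $\epsilon^2\lesssim\tau\epsilon+\tau^{1/2}\epsilon^2$, as required.
\end{proof}

\subsection{Lower Bound on the Conditional Entropy}

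Call a short interval $[s_0,s_1]$ \emph{admissible} if
$\delta(s_1)\leq3\tau^2$ and one of the following holds:
\[
\text{(i)}\ [s_0,s_1]=[0,1];\qquad\qquad
\text{(ii)}\ s_0\geq\tfrac12\ \text{ and }\ F_{s_0}(\tau^{-3})\leq\tau^3.
\]
In this subsection the interval is admissible and $r,r',s\in[s_0,s_1]$. In
both cases,
\begin{equation}
g\nu\int_{s_0}^sr^{i-1}\der r\leq2\tau s^i,\qquad i=1,2,3.\label{eq:size}
\end{equation}

\begin{lemma}[First-Order Form of the Channel]\label{lem:form}
There are side information $\cF$ that includes $X$, further side information
$\cG=(\cF,\cO)$, a Brownian motion $\Wt_s\sim\CN(s)$ independent of $\cF$,
waveforms $a_r$ determined by $\cF$ with $|a_r|\leq K/2$, and vectors $V_s$
with $U_s-V_s$ determined by $\cG$, having the following properties. Define
\[
\Xi_r(v)=-jg\,\cE_r^\dagger\bigl[\psi(a_r+\cE_rv)-\psi(a_r)-2ra_r\bigr],\quad
q_r(v)=\ip v{\Xi_r(v)},\quad\Psi_s=\int_{s_0}^s\Xi_r(\Wt_r)\der r.
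\]
Then $I(U_s;\cG|X)\lesssim n\tau^{5/2}$, $\Psi_s=\Ot(\tau)$, and, with
$\Gamma$ from Lemma~\ref{lem:slow},
\begin{align}
a_r+\cE_r\Wt_{s_1}&=\cE_r\Gamma+\Ot(\tau\sqrt\nu),\label{eq:a}\\
V_s&=\Wt_s+\Psi_s+\Ot(\tau^{5/4}),\label{eq:V}\\
\av{V_s}^2&=s+\frac2n\int_{s_0}^s\E\ip{\nabla q_r(\Wt_r)}{\Psi_r}\der r
+\Ot(s\tau^{9/4}+\tau^{5/2}).\label{eq:V2}
\end{align}
\end{lemma}

\begin{proof}
\emph{Initial condition.} In case (i), take $\cF=A=X$ and $\Wt=W$. In case
(ii), put $\theta=\tau^{-3}$, $\cF=(X,U_{s_0}+\sqrt\theta N)$ and
$A=\E[U_{s_0}|\cF]$. Use the notation of (F1), conditioned on $X$, with
$w=s_0+\theta$. From $F'\geq0$ we get $H'\geq1/w-F/w^2$. Therefore
\[
\av{U_{s_0}-A}^2=\theta-\theta^2H'\leq s_0+\tau^3,\qquad
I(U_{s_0};\cF|X)/n=F/w+\log(1+s_0/\theta)\leq2\tau^3 .
\]
Since $F_{s_0}(0)\geq0$, we have
$h(U_{s_0}|\cF)/n\geq\log(\pi es_0)-2\tau^3$. Consequently
$L_{s_0}=U_{s_0}-A$ satisfies $\av{L_{s_0}}^2=s_0+O(\tau^3)$, and its relative
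entropy from $\CN(s_0)$, given $\cF$, is at most $4n\tau^3$. By (F2), couple
it with $\Wt_{s_0}\sim\CN(s_0)$ independent of $\cF$, and continue $\Wt$ with
the increments of $W$. In both cases,
\[
L_s=\Wt_s+\Ot(\tau^{3/2}),\qquad\av{L_s}^2=s+O(\tau^3).
\]

\emph{Tracking.} Apply Lemma~\ref{lem:track} with $\varsigma=1$. By data
processing and the chain rule,
\begin{equation}
\E D\bigl(P_{L_s|\cG}\,\|\,\CN(s)\bigr)\leq n(4\tau^3+\iota).\label{eq:KL}
\end{equation}
So $\mu^2\leq4\tau^3+\iota$ by (F2). Lemma~\ref{lem:slow} gives
$U_s=\Gamma-(W_{s_1}-W_s)+\Ot(\tau\sqrt\nu)$, while
$U_s-\hat U_s=\Wt_s+\Ot(\tau+y)$. So $\varpi\lesssim\tau+y$ by
\eqref{eq:tail}. Now \eqref{eq:track} yields
\[
y\lesssim\tau,\qquad\iota\lesssim\tau^{5/2}.
\]
The claim on $I(U_s;\cG|X)\leq n(2\tau^3+\iota)$ follows.

Lemma~\ref{lem:slow} also gives $A=\Gamma-\Wt_{s_1}+\Ot(\tau\sqrt\nu)$ and
$\hat U_r=A+\Ot(\tau\sqrt\nu)$. Set
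$a_r=(\cE_rA)\ind\{|\cE_rA|\leq K/2\}$. By \eqref{eq:tail},
$a_r=\cE_rA+\Ot(\tau\sqrt\nu)$, which proves \eqref{eq:a}. Gaussian moment
bounds give $\Xi_r(\Wt_r)=\Ot(g\nu)$, so $\Psi_s=\Ot(\tau)$.

\emph{Expansion.} Let $\bar B_r=-2jgr\,\cE_r^\dagger a_r$. In \eqref{eq:dec},
replace $B_r$ by $B_r-\bar B_r$ and $T_s$ by $T_s+\int_{s_0}^s\bar B_r\der r$.
Put $V_s=U_s-T_s$. Then
\begin{equation}
V_s=L_s+\int_{s_0}^s\Upsilon_r(V_r)\der r-M_s,\qquad
\Upsilon_r(v)=b_r^0(T_r+v)-b_r^0(\hat U_r)-\bar B_r.\label{eq:Ups}
\end{equation}
The field $\Upsilon_r$ is determined by $\cG$, divergence-free and
$\Ot(g\nu)$-Lipschitz. Moreover $V_r=\Wt_r+\Ot(\tau)$,
$T_r=\hat U_r+\Ot(\tau)$ and $\cE_rT_r=a_r+\Ot(\tau\sqrt\nu)$.

Write $\zeta=\cE_r\Wt_r$. If $0\leq\vartheta\leq1$ and
$x=a_r+\vartheta\zeta+\Ot(\tau\sqrt\nu)$, then
\[
\av{\,|\zeta|\,|D\psi_0(x)-D\psi(a_r+\vartheta\zeta)|\,}\lesssim\tau\nu .
\]
Indeed, where $|\zeta|\leq\kappa/2$ we may replace $D\psi$ by $D\psi_0$, which
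is $cK$-Lipschitz. The rest is a Gaussian tail. Use this estimate once
integrated over $\vartheta$, and once with $\vartheta=1$. For every random
$v=\Wt_r+\Ot(\tau)$, it gives
\begin{equation}
\Upsilon_r(v)=\Xi_r(\Wt_r)+\Ot(g\nu\tau),\qquad
D\Upsilon_r(v)^{\mathsf T}\Wt_r=D\Xi_r(\Wt_r)^{\mathsf T}\Wt_r+\Ot(g\nu\tau).
\label{eq:approx}
\end{equation}
The first relation, \eqref{eq:Ups} and $M_s=\Ot(\tau^{5/4})$ prove
\eqref{eq:V}.

\emph{Energy.} Let $\varphi_r(v)=\ip v{\Upsilon_r(v)}$. It\^o's formula gives
\[
\av{V_s}^2=\av{L_s}^2+\av{M_s}^2+\frac2n\int_{s_0}^s\E\varphi_r(V_r)\der r.
\]
For random $v,v'=\Ot(1)$ we have
$\E|\varphi_r(v)-\varphi_r(v')|\lesssim ng\nu\av{v-v'}$. By \eqref{eq:KL} and
(F2), there is $\Gamma'\sim\CN(r)$, independent of $\cG$, with
$\Gamma'=\Wt_r+\Ot(\tau^{5/4})$. Since $\Upsilon_r$ is divergence-free,
$\E\varphi_r(\Gamma')=0$ by (F4). Hence, up to errors $\Ot(ng\nu\tau^{5/4})$,
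\[
\E\varphi_r(V_r)=\E\bigl[\varphi_r(\Wt_r+\Psi_r)-\varphi_r(\Wt_r)\bigr]
=\E\Bigl\langle\Upsilon_r(\Wt_r+\Psi_r)
+\int_0^1D\Upsilon_r(\Wt_r+\vartheta\Psi_r)^{\mathsf T}\Wt_r\,\der\vartheta,\
\Psi_r\Bigr\rangle .
\]
By \eqref{eq:approx}, the last expression is
$\E\ip{\nabla q_r(\Wt_r)}{\Psi_r}+\Ot(ng\nu\tau^2)$. Integrating and using
\eqref{eq:size} proves \eqref{eq:V2}.
\end{proof}

Expanding $\psi$ shows that $q_r(v)=q_{2,r}(v;r)+q_{3,r}(v;r)$, where, with
$x=\cE_rv$,
\[
q_{2,r}(v;w)=g\,\Im\!\int a_r^2(x^*)^2\der t,\qquad
q_{3,r}(v;w)=g\,\Im\!\int a_rx^*(|x|^2-2w)\der t.
\]
Given $\cF$, the function $q_{i,r}(\cdot;w)$ is a Hermite polynomial of degree
$i$ for $\CN(w)$.

\begin{lemma}[Covariance of the Energy Transfer]\label{lem:cov}
Put $\eta_2=2g^2\rho^2$ and $\eta_3=g^2\rho$. If $v\sim\CN(w)$ is independent
of $\cF$, then
\[
\E\bigl[q_{i,r}(v;w)q_{i,r'}(v;w)\bigr]
=nw^i\bigl(\eta_i\cS(r-r')+\Ot(\tau g^2\nu^2)\bigr),\qquad i=2,3.
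\]
\end{lemma}

\begin{proof}
By Wick's formula, the left side is $ng^2w^2\mathcal Q_2(a^2)$ for $i=2$ and
$ng^2w^3\mathcal Q_3(a)$ for $i=3$. Here
\[
\mathcal Q_i(f)=\frac1n\E\,\Re\iint f_r(t)f_{r'}(t')^*\,k_i(t,t')\,\der t\,\der t'
\]
with deterministic kernels $|k_i|\leq|e_{t,r}^\dagger e_{t',r'}|^2$. This
majorant integrates to one in each variable. By Schur's test, the underlying
bilinear forms are bounded by $\av{f_r}\av{f_{r'}}$.

Let $\zeta_r=\cE_r\Wt_{s_1}$, and let $\zeta'$ be an independent copy. These
fields are circularly symmetric and independent of $a$. Cross terms therefore
vanish, and
\begin{align*}
\mathcal Q_3(a)&=\mathcal Q_3(a+\zeta)-\mathcal Q_3(\zeta),\\
\mathcal Q_2(a^2)&=\mathcal Q_2\bigl((a+\zeta)^2\bigr)
-4\mathcal Q_2\bigl((a+\zeta)\zeta'\bigr)+4\mathcal Q_2(\zeta\zeta')
-\mathcal Q_2(\zeta^2).
\end{align*}
Replace $a_r+\zeta_r$ by $\cE_r\Gamma$ on the right sides, and likewise at
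$r'$. All factors are $O(K)$ outside Gaussian tails, so by \eqref{eq:a} the
change is $\Ot(\tau\nu^2)$. The same two identities hold for $a_r=\cE_rY$ with
an independent $Y\sim\CN(\rho)$, and then $a+\zeta$ has exactly the law of
$\cE\Gamma$. It thus suffices to treat this Gaussian case, in which
\[
q_{2,r}=\frac gn\Im\sum_{l+m=p+k}e^{j\Omega r}Y_lY_mv_p^*v_k^*,\qquad
q_{3,r}=\frac gn\Im\sum_{l+m=p+k}e^{j\Omega r}Y_l\,{:}v_mv_p^*v_k^*{:}\,.
\]
The colons denote the Wick product. There are four pairings for $i=2$ and two
for $i=3$, and all of them preserve $\Omega$. The imaginary parts contribute a
factor $1/2$. This gives $nw^i\eta_i\cS(r-r')$.
\end{proof}

Define
\[
\alpha_i(s)=4\eta_i\int_{s_0}^s\!\int_{s_0}^s(rr')^{i-1}\cS(r-r')\,\der r\,\der r',
\qquad
\Phi(s)=\sum_{i=2,3}\int_{s_0}^s\frac{(i-1)\alpha_i(r)}{2r^i}\der r.
\]
By \eqref{eq:size}, $0\leq\alpha_i(s)\leq c\tau^2s^{2i}$. In case (i),
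changing the order of integration gives $\Phi(1)=\Lambda$.

\begin{lemma}[Production of Entropy]\label{lem:prod}
Put $\theta=\tau^{1/4}$ and $d_s=(F_s(2\theta)-F_s(\theta))/\theta$. For
$s_0<s\leq s_1$,
\begin{equation}
d_s\geq\Phi'(s)-\frac{(\Phi(s)-F_s(0))_+}{s+\theta}-\Ot(\tau^{9/4}).
\label{eq:prod}
\end{equation}
In case (i) we also have $G\leq\Lambda+\Ot(\tau^{9/4})$.
\end{lemma}

\begin{proof}
For $w\geq s$, let $V'=V_s+\sqrt{w-s}\,N$ and $W'=\Wt_s+\sqrt{w-s}\,N$, with
the same $N$. By (F4), the conditional mean of $\nabla q_{i,r'}(W';w)$, given
$\cF$ and $\Wt_r$ with $r\leq s$, is $\nabla q_{i,r'}(\Wt_r;r)$. The field
$\Xi_r$ is divergence-free. Gaussian integration by parts and
Lemma~\ref{lem:cov} give
\begin{align}
\E\ip{\nabla q_{i,r'}(W';w)}{\Psi_s}
&=\int_{s_0}^s\frac2r\E\bigl[q_{i,r'}(\Wt_r;r)q_r(\Wt_r)\bigr]\der r\nonumber\\
&=2n\int_{s_0}^sr^{i-1}\bigl(\eta_i\cS(r-r')+\Ot(\tau g^2\nu^2)\bigr)\der r.
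\label{eq:ibp}
\end{align}

\emph{Energy.} Let $E_s=\av{V_s}^2-s$. By \eqref{eq:V2} and \eqref{eq:ibp}, its
main term is $\sum_i\int_{s_0}^s\alpha_i'(r)/(2r^{i-1})\der r$. Integration by
parts gives
\begin{equation}
E_s=\Phi(s)+\sum_i\frac{\alpha_i(s)}{2s^{i-1}}+\Ot(s\tau^{9/4}+\tau^{5/2}).
\label{eq:E}
\end{equation}

\emph{Fisher information.} For $w>s$, let
$\cH(w)=n^{-1}\E D(P_{V'|\cG}\,\|\,\CN(w))$. Since
$I(U_s;\cG|X)\lesssim n\tau^{5/2}$,
\begin{equation}
F_s(w-s)=\tilde F(w)+\Ot(w\tau^{5/2}),\qquad\tilde F(w):=E_s-w\cH(w).
\label{eq:FH}
\end{equation}
Let $\xi=\nabla\log p(V'|\cG)+2V'/w$. De Bruijn's identity gives
$-n\cH'(w)=\E\norm\xi^2/4$. Let $f$ be smooth, determined by $\cF$, and have
bounded derivatives. Expanding $\E\norm{\xi-\nabla f(V')}^2\geq0$ and
integrating by parts,
\begin{equation}
-nw\cH'(w)\geq\E\Bigl[\cN f(V')-\frac w4\norm{\nabla f(V')}^2\Bigr],\qquad
\cN=\ip v\nabla-\frac w2\nabla^2 ,\label{eq:CR}
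\end{equation}
where $\nabla^2$ is the Laplacian. We use a truncation of
\[
f^\circ=f_2+f_3,\qquad
f_i(v)=\frac2{w^i}\int_{s_0}^sr^{i-1}q_{i,r}(v;w)\der r .
\]
Namely, multiply the integrands in $q_{i,r}$ by
$\chi(|x|/(\kappa\sqrt{1+w}))$. The result has the form
$f(v)=\iint p_{r,t}(e_{t,r}^\dagger v)\,\der t\,\der r$. By \eqref{eq:size},
$|a_r|\leq K/2$ and $s/w\leq2/(1+w)$,
\[
\int_{s_0}^s\sup_{t,x}|D^mp_{r,t}(x)|\,\der r\lesssim\tau(1+w)^{-m/2},
\qquad0\leq m\leq4 .
\]
Since $e_{t,r}$ is a unit vector, $\cN f$ has the same form, with the same
bounds for $m\leq2$. Since $\cE_r$ is an isometry, the gradient of $\cN f$ has
norm $\lesssim\tau\sqrt n$ and its Hessian has operator norm $\lesssim\tau$.
Similarly, $w\norm{\nabla f}^2$ has Lipschitz constant $\lesssim\tau^2\sqrt n$.
By Taylor's formula and \eqref{eq:V}, the right side of \eqref{eq:CR} is
\[
\E\Bigl[\cN f(W')+\ip{\nabla\cN f(W')}{\Psi_s}
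-\frac w4\norm{\nabla f(W')}^2\Bigr]+\Ot(n\tau^{9/4}).
\]
At the Gaussian argument $W'$, the cutoff acts at any given $(t,r)$ with
probability at most $e^{-\kappa^2}$. We may therefore replace $f$ by $f^\circ$
within the same error. Now $\cN f_i=if_i$ has mean zero, and
$\frac w2\E\norm{\nabla f^\circ(W')}^2=\sum_ii\,\E f_i(W')^2$. By
Lemma~\ref{lem:cov} and \eqref{eq:ibp}, both $\E f_i(W')^2$ and
$\E\ip{\nabla f_i(W')}{\Psi_s}$ equal $n\alpha_i(s)/w^i+\Ot(n\tau^3)$. Hence
\begin{equation}
-w\cH'(w)\geq\sum_i\frac{i\,\alpha_i(s)}{2w^i}-\Ot(\tau^{9/4}),\qquad w>s.
\label{eq:fisher}
\end{equation}

\emph{The two bounds.} We have $\tilde F'=-w\cH'+(\tilde F-E_s)/w$. Let
$s+\theta\leq w\leq s+2\theta$. From \eqref{eq:E}, \eqref{eq:FH},
\eqref{eq:fisher} and the monotonicity of $F_s$,
\[
\tilde F'(w)\geq\sum_i\Bigl(\frac{i\,\alpha_i(s)}{2w^i}
-\frac{\alpha_i(s)}{2ws^{i-1}}\Bigr)-\frac{\Phi(s)-F_s(0)}w-\Ot(\tau^{9/4}).
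\]
The sum is $\Phi'(s)+O(\tau^2\theta)$, because
$\alpha_i(s)\leq c\tau^2s^{2i}$. Averaging over $w$ and using \eqref{eq:FH}
proves \eqref{eq:prod}.

In case (i), take $s=1$. Divide \eqref{eq:fisher} by $w$ and integrate from
$w\in(1,2)$ to $1/\tau$. Since $\cH(1/\tau)\geq0$, this gives
$\cH(w)\geq\sum_i\alpha_i(1)/(2w^i)-\Ot(\tau^{9/4})$. Now use
$G\leq F_1(w-1)$, \eqref{eq:E} and \eqref{eq:FH}, and let $w\downarrow1$.
\end{proof}

\subsection{Bounds on the Capacity}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\bar\rho=\rho/\nu$ and $\tau=c_1\min\{\bar\rho^{10},\phi/(1+\beta)\}$,
where $c_1$ is a small absolute constant. We show that $\Delta\geq\tau^8/6$
for every input. We may assume $\Delta\leq\tau^2$.

Put $\ell=\tau/(g\nu)\leq c_1/(1+\beta)$, and consider the short intervals
$[1-(i+1)\ell,1-i\ell]$ for integers $0\leq i\leq\tau^2/\ell$. They lie in
$[1/2,1]$ and have total length at least $\tau^2$. By \eqref{eq:delta}, each
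right endpoint $s_1$ satisfies $\delta(s_1)\leq3\tau^2$.

Suppose that the first third of such an interval contains a point $s_0$ with
$F_{s_0}(\tau^{-3})\leq\tau^3$. Then $[s_0,s_1]$ is admissible. On it
$\cS(r-r')\geq\frac23\cos(2c_1)\geq\frac13$, so the $\alpha_i$ are increasing
and $\Phi(s)\leq8\ell\,\Phi'(s)$. For $s$ in the last third of the original
interval,
\[
\Phi'(s)\geq\frac{\alpha_2(s)}2\geq\frac{\phi^2\ell^2}{27}
=\frac{\bar\rho^2\tau^2}{27}.
\]
Since $F_s(0)\geq0$ and $\tau^{1/5}\leq c_1^{1/5}\bar\rho^2$, inequality
\eqref{eq:prod} gives $d_s\geq\bar\rho^2\tau^2/54-\tau^{11/5}\geq\tau^3$.

Thus the nonnegative function $F_s(\tau^{-3})+d_s$ is at least $\tau^3$ on the
whole first third or the whole last third of each interval. By
Lemma~\ref{lem:split},
\[
\frac{\tau^5}3\leq\int_0^1\bigl(F_s(\tau^{-3})+d_s\bigr)\der s
\leq(2+\tau^{-3})G\leq2\tau^{-3}\Delta.\qedhere
\]
\end{proof}

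\begin{proof}[Proof of Theorem~\ref{thm:second}]
Take $\tau=g\nu$, so that $[0,1]$ is short. Since $|\cS|\leq1$, we have
$\Lambda\leq g^2(\rho^2/3+\rho/9)\leq\tau^2$. For the upper bound we may thus
assume $\Delta\leq\tau^2$, and then $[0,1]$ is admissible. Let
$y(s)=\Phi(s)-\int_0^sd_r\der r$. By \eqref{eq:acc1} and \eqref{eq:prod},
\[
y(0)=0,\qquad y'(s)\leq\frac{y(s)_+}{s+\theta}+\Ot(\tau^{9/4})
\quad\text{for almost every }s.
\]
Gronwall's inequality gives
$y(1)\leq(1+\theta)\log(1+1/\theta)\,\Ot(\tau^{9/4})$. Hence, for small
$\tau$,
\[
\Delta\geq G\geq\Lambda-y(1)\geq\Lambda-\tau^{11/5}.
\]
For the lower bound, take $X\sim\CN(\rho)$. Then $\delta(1)=0$, and
Lemma~\ref{lem:prod} gives $\Delta=G\leq\Lambda+\tau^{11/5}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prelog}]
Constants may now depend on all fixed parameters. Multiply the $k$th
coordinate of $U_s$ by $e^{j\beta sk^2/n^2}$. Entropies are unchanged, and
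\eqref{eq:sde} becomes autonomous:
\[
\der U=(\mathsf DU+b(U))\der s+\der W.
\]
Here $\mathsf D$ is skew-Hermitian and $b$ is a homogeneous cubic. Also
$\norm{b(u)}\geq|\ip{ju}{b(u)}|/\norm u\geq g\norm u^3/n$.

Fix $s\in(0,1]$, $\theta>0$ and $0<\varepsilon<1/2$. Let $X=x$ with
$R=\norm x\to\infty$. For $1\leq\lambda\leq1+R^{-2-\varepsilon}$, the process
$\bar U_r=\lambda U_{\lambda^2r}$ satisfies
\[
\der\bar U=(\lambda^2\mathsf D\bar U+b(\bar U))\der r+\lambda^2\der\bar W,
\]
where $\bar W$ is another Brownian motion. Let $U'=\bar U+\xi$, with
\[
\der\xi=-R^2\xi\,\der r+(1-\lambda^2)\der\bar W,\qquad\xi_0=(1-\lambda)x.
\]
Then $U'_0=x$, and $U'$ solves the channel equation with the extra drift
\[
v=(\lambda^2-1)\mathsf D\bar U-\mathsf D\xi+b(\bar U)-b(U')-R^2\xi .
\]
In each $L^p$ of the probability space, $\bar U_r=O(R)$ and
$\xi_r=O(R^{-1-\varepsilon}e^{-R^2r}+R^{-3-\varepsilon})$. Hence
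$\E\int_0^1\norm v^2\der r=O(R^{-2\varepsilon})$. By (F3) and Pinsker's
inequality, the laws of $U'_s$ and $U_s$ are $o(1)$ apart in total variation,
uniformly in $\lambda$.

Let $Y_\lambda$ be the image of $U_s$ under the noiseless flow over the
distance $(\lambda^2-1)s$. This distance is $o(R^{-2})$, and the drift is
$O(R^2)$-Lipschitz on the ball of radius $3R$. So $U'_s-Y_\lambda\to0$ in
probability, uniformly in $\lambda$. Now choose $\lambda$ uniformly in its
range, independently of $U$. Then $U_s+\sqrt\theta N$ and
$Y_\lambda+\sqrt\theta N$ are $o(1)$ apart in total variation.

With probability $1-o(1)$ we have $R/2\leq\norm{U_s}\leq2R$. Given such a
$U_s$, the flow has speed at least $cR^3$, and its velocity has relative
variation $o(1)$. The projection of $Y_\lambda$ on the direction of the initial
velocity thus has density $O(R^{\varepsilon-1})$. The same bound follows for
the density of $Y_\lambda+\sqrt\theta N$. Consequently $U_s+\sqrt\theta N$
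lies in any set of volume at most $R^{1-2\varepsilon}$ with probability
$o(1)$. Apply this to the set where its density exceeds $R^{2\varepsilon-1}$.
That density is at most $(\pi\theta)^{-n}$ everywhere, so
\[
h(U_s+\sqrt\theta N\mid X=x)\geq(1-2\varepsilon-o(1))\log R.
\]
As $\varepsilon$ is arbitrary, \eqref{eq:acc2} for the input $X=x$ and
Fatou's lemma give
\[
\liminf_{R\to\infty}\frac{h(U_1|X=x)}{\log R}\geq\frac{a(1-a)}{1-a+\theta}.
\]
Let $\theta\downarrow0$ and then $a\uparrow1$. Using also $G\geq0$, we find
that for each $\alpha\in(0,1)$ and all $x$,
\[
h(U_1|X=x)\geq\frac\alpha2\log(\norm x^2+n)-O(1)
\geq\alpha\,\E\bigl[\log\norm{U_1}\,\big|\,X=x\bigr]-O(1).
\]
Comparison with the density proportional to
$\norm u^{-\alpha}e^{-\norm u^2/\nu}$ gives
\[
h(U_1)\leq\alpha\,\E\log\norm{U_1}+(n-\alpha/2)\log\nu+O(1).
\]
Hence $nC\leq(n-\alpha/2)\log\nu+O(1)$. Let $\rho\to\infty$ and then
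$\alpha\uparrow1$.
\end{proof}

\begin{remark}[Size of the Penalty]
The two kernels in \eqref{eq:Lambda} are the covariances of a Brownian bridge
evaluated at $r$ and at $r^2$. Each $\Omega$ therefore contributes a positive
amount, which is continuous in $\Omega$. It follows that
$\Lambda\geq c(\beta)g^2\rho(1+\rho)$, with $c(\beta)>0$ independent of $n$.
So $\Lambda$ dominates the error in Theorem~\ref{thm:second} as $g\to0$, at
every fixed $\rho$ and $\beta$. For $\beta=0$,
\[
\Lambda=\frac{2n^2+1}{9n^2}\Bigl(1+\frac1{3\rho}\Bigr)\phi^2 .
\]
For $n=1$ and large SNR, this is the correction $\phi^2/3$ obtained from
\cite{trkt}.
\end{remark}

\begin{remark}[Scope]
Like \eqref{eq:old}, the theorems are proved for the $n$-mode channel, in which
signal and noise share a fixed band. They make no claim about spectral
broadening in the untruncated equation. The constants $c$ and $\tau_0$ have not
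been evaluated, and the exponents have not been optimized. The gain in
Theorem~\ref{thm:prelog} vanishes as $n\to\infty$, and the pre-log in that
limit is not determined here.
\end{remark}

\section{Conclusion}

In the discretized NLS channel, no input of bounded average power avoids the
cost of the signal-noise interaction. At every positive power, the capacity is
below $\log(1+\snr)$ by an amount that stays positive as the number of modes
grows. For weak nonlinearity, this amount is given to leading order by
\eqref{eq:Lambda}, and a Gaussian input is optimal to that order.

\appendices
\section{Entropy Inequalities and Gaussian Identities}

All random vectors below have finite second moments. Conditional versions
follow by applying the statements to the conditional laws and averaging.

\smallskip\noindent\emph{(F1) Gaussian smoothing.}
Let $Y=V+\sqrt\theta N$ have density $p$, and put $H(\theta)=h(Y)/n$. De
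Bruijn's identity, Stam's inequality \cite[Ch.~17]{ct} and Costa's inequality
\cite{costa} state that
\[
H'=\frac1{4n}\E\norm{\nabla\log p(Y)}^2,\qquad H'\geq\pi e\,e^{-H},\qquad
H''\leq-(H')^2 .
\]
Moreover $\av{V-\E[V|Y]}^2=\theta-\theta^2H'$ \cite{gsv}. With $s\geq0$,
$w=s+\theta$ and $F=w(H-\log(\pi ew))$, it follows that
\[
F'=wH'-1+F/w\geq wH'-1-\log(wH')\geq0,\qquad F''\leq-w(H'-1/w)^2\leq0 .
\]
Also $H(\theta)\geq H(0)$. Under mean-square convergence of $V$, the entropy
$H(\theta)$ is continuous for $\theta>0$ \cite{pw}. The entropy $H(0)$ is upper
semicontinuous, because relative entropy from a Gaussian law is lower
semicontinuous.

\smallskip\noindent\emph{(F2) Talagrand's inequality \cite{talagrand}.}
Given $(V,\cG)$, an extension of the probability space carries
$\Gamma\sim\CN(w)$, independent of $\cG$, such that
\[
\E\norm{V-\Gamma}^2\leq w\,\E D\bigl(P_{V|\cG}\,\|\,\CN(w)\bigr).
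\]
By Jensen's inequality, the same bound holds for $\E\norm{\E[V|\cG]}^2$.

\smallskip\noindent\emph{(F3) Change of measure \cite{jacod,leonard}.}
If a marked point process has predictable intensity $\lambda$ under $P$ and
$\hat\lambda>0$ under $\hat P$, then, up to any fixed number of points,
\[
D(P\|\hat P)=\E_P\int\bigl(\lambda\log(\lambda/\hat\lambda)-\lambda
+\hat\lambda\bigr).
\]
If $P$ is the law of $\cO$ given $(\cF,Y)$ and $\hat P$ depends only on $\cF$,
then $I(Y;\cO|\cF)\leq\E D(P\|\hat P)$. The limit on the number of points is
removed by monotone convergence of mutual information. If an adapted drift $v$
is added to \eqref{eq:sde}, the relative entropy of the new path law from the
original one is at most $\E\int\norm v^2\der s$.

\smallskip\noindent\emph{(F4) Gaussian calculus \cite{janson}.}
Let $v\sim\CN(w)$. If $f$ and a divergence-free field $\Xi$ are smooth, with
derivatives of polynomial growth, then
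\[
\E\ip{\nabla f(v)}{\Xi(v)}=\frac2w\,\E\bigl[f(v)\ip v{\Xi(v)}\bigr].
\]
Hermite polynomials of different degrees are orthogonal. Those of degree $i$
satisfy $\cN f=if$, and $\frac w2\E\norm{\nabla f}^2=\E[f\,\cN f]$ for every
polynomial $f$. A Hermite polynomial with variance parameter $w$, evaluated at
a Brownian motion at time $w$, is a martingale in $w$, and so is its gradient.

\end{document}
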